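\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{geometry}
\usepackage{hyperref}
\usepackage{enumitem}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\DeclareMathOperator{\lin}{lin}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\best}{best}
\DeclareMathOperator{\worst}{worst}
\newcommand{\PG}{P_{G\mathcal O}}

\title{Box-Total Dual Integrality of Stable Matching Polytopes\\ is co-NP-Complete One Edge Away from Marriage}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Barbato and Lancini proved that, on a bipartite graph, the stable matching polytope is box-totally dual integral (box-TDI) for all strict preferences. They left open which graphs have this property, and which preferences give a box-TDI polytope on a given graph. We show that neither question has a good characterization unless $\mathrm{NP}=\text{co-NP}$. Both recognition problems are co-NP-complete on graphs that become bipartite when one edge is deleted, even with maximum degree five and three, respectively.

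We also prove three structural results. The property holds for every graph that has no odd net as a subgraph. A $6$-connected graph of average degree at least $800$ has it if and only if it is bipartite. Finally, whenever a stable matching polytope is box-TDI, the edges that occur in stable matchings form a bipartite graph.
\end{abstract}

\section{Introduction}

Suppose that each vertex of a graph ranks its incident edges strictly. A matching is stable if no edge is preferred by both of its ends to what the matching gives them. Gale and Shapley~\cite{GS} introduced this notion for bipartite graphs, as the marriage problem, and for nonbipartite graphs, as the roommates problem. In the bipartite case, Rothblum~\cite{Rothblum} described the convex hull of the stable matchings by a linear system of polynomial size, and Kir\'aly and Pap~\cite{KP} showed that this system is totally dual integral. In general graphs, finding a stable matching of minimum weight is NP-hard~\cite{Feder}.

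Several authors have asked how far the good behavior of the marriage problem extends. Abeledo and Isaak~\cite{AI} proved that only bipartite graphs have a stable matching for all preferences. Chen, Ding, Hu, and Zang~\cite{CDHZ} characterized the instances on which Rothblum's system is integral. Farczadi and Guri\v{c}anov\'a~\cite{FG} recognized the instances that reduce to a bipartite subgraph, and Cheng and Rosenbaum~\cite{CR} parameterized optimization by a distance from the marriage case.

We study this question for box-total dual integrality. A rational system is \emph{totally dual integral} (TDI) if its dual program has an integer optimal solution whenever the objective is integer and the optimum is finite. It is \emph{box-TDI} if this holds after arbitrary rational bounds are imposed on the variables, and a polyhedron with such a description is also called box-TDI. Recognizing box-TDIness is hard for systems and polyhedra given by explicit inequalities~\cite{DFZ,CGLPW}. A particular combinatorial polytope may still admit a complete answer: Ding, Tan, and Zang~\cite{DTZ} characterized by forbidden subgraphs the graphs whose matching polytope is box-TDI.

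Call a graph \emph{box-stable} if its stable matching polytope is box-TDI for every choice of strict preferences. Barbato and Lancini~\cite{BL} proved that bipartite graphs are box-stable, and noted that $C_3$ and $C_5$ are box-stable while $K_6$ is not. Their paper ends with two problems: to characterize the box-stable graphs, and to characterize the preferences that give a box-TDI polytope on a given graph.

\paragraph{Contributions.}
Our main result is that both problems are intractable as soon as one edge is added to a bipartite graph. On such graphs, deciding box-stability is co-NP-complete, even with maximum degree five (Theorem~\ref{thm:graphs}). Deciding box-TDIness for given preferences is co-NP-complete as well, even with maximum degree three (Theorem~\ref{thm:instances}). Hence, unless $\mathrm{NP}=\text{co-NP}$, neither property has certificates that can be checked in polynomial time.

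We complement this with three structural theorems. A box-TDI instance is always two-sided, in the sense that the union of its stable matchings is bipartite (Theorem~\ref{thm:necessary}). Every graph with no odd net is box-stable (Theorem~\ref{thm:net}), where an odd net is an odd cycle with three disjoint pendant edges that split it into three odd paths. This covers all bipartite graphs, all cycles, and all graphs on at most five vertices. Among $6$-connected graphs of average degree at least $800$, the box-stable graphs are exactly the bipartite ones (Theorem~\ref{thm:dense}).

The main difficulty in Theorem~\ref{thm:graphs} is to control all preferences on an undirected graph at once. We use the fact that the best and worst stable edges form a $2$-factor on the vertices whose partner varies. Our gadgets allow this $2$-factor to sustain an odd cycle only along a directed cycle of a given digraph, which yields a reduction from the directed two disjoint paths problem. Xiao~\cite{Xiao} recently reduced from the same problem to prove hardness of a different property, in which the preferences are fixed and Rothblum's system must be integral on every subgraph.

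\section{Preliminaries and notation}

\subsection*{Stable matchings}
Undirected graphs are finite and simple. A \emph{preference system} $(G,\mathcal O)$ gives each vertex $v$ of $G$ a strict order $<_v$ on its incident edges, where $e<_v f$ means that $v$ prefers $e$. Being unmatched is worse than any edge. We write $M(v)$ for the edge of a matching $M$ at $v$. An edge outside $M$ \emph{blocks} $M$ if both of its ends prefer it to their situation in $M$, and $M$ is \emph{stable} if no edge blocks it. An edge is \emph{stable} if it lies in some stable matching.

The \emph{stable matching polytope} $\PG$ is the convex hull of the incidence vectors $\chi^M$ of the stable matchings. We regard the empty polytope as box-TDI. The next lemma is classical~\cite{GI}.

\begin{lemma}\label{lem:basic}
Let $M$ and $N$ be stable matchings.
\begin{enumerate}[label=(\alph*),nosep]
\item $M$ and $N$ cover the same vertices.
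\item If $uv\in M\setminus N$, then one of $u,v$ prefers $M$ and the other prefers $N$.
\item Given three stable matchings, assign to each covered vertex the median of its three edges. The result is a stable matching, called their \emph{median}.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $S$ and $S'$ be the sets of vertices that strictly prefer $M$ and $N$, respectively. By stability, $M$ matches $S$ into $S'$ and $N$ matches $S'$ into $S$. Both maps are therefore bijections, which gives (a) and (b). By (b), an edge is the median at one end if and only if it is the median at the other. An edge blocking the median is preferred by each of its ends to at least two of the three matchings, so it blocks one of them.
\end{proof}

\subsection*{Box-total dual integrality}
A matrix is \emph{totally unimodular} (TU) if all its minors are $0$ or $\pm1$. We use standard facts on such matrices from~\cite{Schrijver}. In particular, a $\{0,\pm1\}$-matrix is TU if no row has two nonzero entries of the same sign. A linear space is \emph{regular} if it is the column space of a TU matrix. For a nonempty face $F$, we write $\lin(F)$ for the direction space of $\aff(F)$.

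\begin{theorem}[Chervet, Grappe, and Robert~\cite{CGR}]\label{thm:CGR}
A rational polyhedron is box-TDI exactly when $\lin(F)$ is regular for each of its nonempty faces $F$.
\end{theorem}

Thus box-TDIness passes to faces. It is unaffected by adding constant coordinates, or by negating, translating, or repeating coordinates.

\begin{theorem}[Barbato and Lancini~\cite{BL}]\label{thm:BL}
Bipartite graphs are box-stable.
\end{theorem}

We will disprove regularity as follows.

\begin{lemma}\label{lem:hyperplane}
If the projection of a regular space onto some set of coordinates is a hyperplane $\{x:c^\top x=0\}$, then the nonzero entries of $c$ have the same absolute value.
\end{lemma}
\begin{proof}
The projection has a TU basis. By Cramer's rule, $c$ is proportional to the vector of its signed maximal minors.
\end{proof}

\section{Box-TDIness and bipartiteness}

Throughout this section, $(G,\mathcal O)$ has at least one stable matching.

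\subsection{The core}
For a covered vertex $v$, let $\best(v)$ and $\worst(v)$ be its best and worst stable edges. Call $v$ \emph{mobile} if they differ. The \emph{core} is the graph $H$ on the mobile vertices whose edges are the edges $e$ of $G$ that satisfy $\best(v)\le_v e\le_v\worst(v)$ at both ends $v$. Similar reductions of the preference lists are used in~\cite{GI,FG}. The edges $\best(v)$ and $\worst(v)$, for mobile $v$, are called \emph{extreme}.

\begin{lemma}\label{lem:core}
The core $H$ has the following properties.
\begin{enumerate}[label=(\alph*),nosep]
\item Every stable matching of $G$ contains a perfect matching of $H$.
\item For an edge $uv$ of $H$, we have $uv=\best(u)$ if and only if $uv=\worst(v)$. Hence the extreme edges form a $2$-factor of $H$.
\item If $H$ is bipartite, then $\PG$ is box-TDI.
\end{enumerate}
\end{lemma}
\begin{proof}
A stable edge with an end that is not mobile lies in all stable matchings, so its other end is not mobile either. This gives (a). Part (b) follows from Lemma~\ref{lem:basic}(b).

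For (c), let $F$ be the face of $P_{H\mathcal O}$ on which $x_e=0$ for all edges $e$ that are not stable in $G$. Every stable matching of $G$ restricts to a vertex of $F$. Conversely, let $\chi^N$ be a vertex of $F$. Then $N$ is a perfect matching of $H$, by (a) and Lemma~\ref{lem:basic}(a). Add to $N$ the edges common to all stable matchings of $G$, and suppose that $uv$ blocks the result.

Each end of $uv$ is either never covered or prefers $uv$ to its worst stable edge. Since $N$ is stable in $H$, the edge $uv$ is not in $H$. So one end, say $u$, is never covered or prefers $uv$ to $\best(u)$. Then $uv$ blocks a stable matching of $G$ in which $v$ is uncovered or gets $\worst(v)$, a contradiction.

Thus $\PG$ equals $F$ up to constant coordinates, and Theorem~\ref{thm:BL} applies.
\end{proof}

\subsection{A necessary condition}

\begin{theorem}\label{thm:necessary}
If $\PG$ is box-TDI, then the stable edges form a bipartite graph.
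\end{theorem}
\begin{proof}
A \emph{threshold set} is a nonempty proper subset of the set of stable matchings that has the form $\{M:M(v)\le_v e\}$ or $\{M:M(v)>_v e\}$. If it contains two of three stable matchings, it contains their median. This gives the usual Helly property of median structures: pairwise intersecting threshold sets $A_1,\dots,A_k$ have a common element. Indeed, for $k\ge3$, choose by induction a matching in all the sets except possibly $A_i$, for $i=1,2,3$, and take the median.

Fix a stable matching $M_0$, and let $\mathcal T$ consist of the threshold sets that do not contain $M_0$. Let $A\in\mathcal T$. The set $A$ and the complements of the sets $B\in\mathcal T$ with $A\not\subseteq B$ intersect pairwise. Hence there is a stable matching $M_A$ that lies in $B\in\mathcal T$ exactly when $A\subseteq B$.

The incidence matrix between the matchings $M_A$ and the sets in $\mathcal T$ is therefore unitriangular in a suitable order. So we can give the $M_A$ real coefficients such that every set in $\mathcal T$ has total coefficient $1/2$. Give $M_0$ the coefficient that makes the overall sum $1$. Now every threshold set has total coefficient $1/2$. The resulting point of $\aff(\PG)$ vanishes on the set $T$ of stable edges of $H$ that are not extreme, because the matchings containing such an edge form the difference of two nested threshold sets.

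Let $Z$ be a TU basis of $\lin(\PG)$. We have shown that the system $(\chi^{M_0}+Z\mu)_e=0$, $e\in T$, has a real solution. It therefore has an integer solution, so some integer point $x\in\aff(\PG)$ vanishes on $T$. Put $\theta_v=x_{\best(v)}$ for mobile $v$. By Lemma~\ref{lem:basic}(b), for every stable edge $e=uv$ of $H$, all points of $\aff(\PG)$ satisfy
\[
x_e+\sum_{f<_u e}x_f+\sum_{f<_v e}x_f=1 .
\]
At our point this reads $\theta_u+\theta_v=1$, both when $e\in T$ and when $e$ is extreme. So the parity of $\theta$ properly colors the stable edges of $H$. Each remaining stable edge meets no other stable edge.
\end{proof}

In particular, when every edge of the core is stable, $\PG$ is box-TDI if and only if the core is bipartite.

\subsection{Graphs with no odd net}
An \emph{odd net} consists of a cycle and three pairwise disjoint edges, each with exactly one end on the cycle, such that these ends split the cycle into three odd paths.

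\begin{theorem}\label{thm:net}
A graph that has no odd net as a subgraph is box-stable.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:core}(c), it suffices to show that the core $H$ is always bipartite. Suppose not, and let $Z$ be a shortest odd cycle of $H$. It has no chord in $H$.

For a stable matching $M$, consider the vertices of $Z$ that are matched outside $Z$. Their number is odd, and they split $Z$ into odd paths. If there were at least three, then three consecutive ones would give an odd net. So there is exactly one, which we denote by $\xi(M)$. It determines $M\cap E(Z)$.

Suppose that $\xi(M)\ne\xi(N)$. On the odd path of $Z$ between these vertices, $M$ and $N$ match the inner vertices among themselves in the same way. The even path alternates between $M\setminus N$ and $N\setminus M$. By Lemma~\ref{lem:basic}(b),
\begin{equation}\label{eq:same}
\text{$\xi(M)$ and $\xi(N)$ prefer the same one of the matchings $M$ and $N$.}
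\end{equation}
Let $X$ be the set of all vertices $\xi(M)$. Since the vertices of $Z$ are mobile, $|X|\ge2$. The set $X$ splits $Z$ into paths, an odd number of which are odd.

Suppose first that at least three are odd. Then some $x_1,x_2,x_3\in X$ split $Z$ into three odd paths. Choose $M_i$ with $\xi(M_i)=x_i$, and let $M$ be the median of $M_1,M_2,M_3$. It contains every edge common to two of them, so it matches the inner vertices of each of the three paths among themselves. Only one vertex is matched outside $Z$, so we may assume that $x_2x_3\in M$. This edge is in neither $M_2$ nor $M_3$. It thus lies strictly between $M_2(x_2)$ and $M_3(x_2)$ in the order of $x_2$. By Lemma~\ref{lem:basic}(b), $x_3$ ranks $M_2,M,M_3$ in the order opposite to that of $x_2$. This contradicts~\eqref{eq:same}.

So exactly one of the paths is odd. Its inner vertices have the same partners in all stable matchings, so it has none. We can therefore write $Z=z_0z_1\cdots z_{2r}z_0$, where $z_0,z_{2r}\in X$ and all vertices of $X$ have even index. A stable matching $M$ contains $z_0z_1$ unless $\xi(M)=z_0$, and it contains $z_{2r-1}z_{2r}$ unless $\xi(M)=z_{2r}$. Both edges are extreme, since $z_1$ and $z_{2r-1}$ have only two stable edges each.

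Choose $M$ and $N$ with $\xi(M)=z_0$ and $\xi(N)=z_{2r}$. By~\eqref{eq:same} and symmetry, we may assume that both vertices prefer $N$. Then $z_0z_1=\best(z_0)$ and $z_{2r-1}z_{2r}=\worst(z_{2r})$. A stable matching $M'$ containing $\worst(z_0)$ has $\xi(M')=z_0$, so it also contains $\worst(z_{2r})$. The edge $z_0z_{2r}$ of $H$ blocks $M'$, a contradiction.
\end{proof}

\section{Box-stable graphs}

\subsection{Ladders}
We use a variant of the standard encoding of $2$-satisfiability in the roommates problem~\cite{Feder,GI}. The building blocks are outerplanar bipartite graphs, whose stable matchings were studied by Eppstein~\cite{Eppstein}.

For $k\ge1$, take the cycle $a_0a_1\cdots a_kb_k\cdots b_1b_0a_0$, oriented in this order, and add the \emph{rungs} $a_ib_i$ for $0<i<k$. A \emph{$k$-ladder} is obtained by replacing each edge of the cycle by an odd path, possibly of length one. Rungs are not subdivided. Each vertex ranks its outgoing cycle edge first and its incoming cycle edge last. It is \emph{happy} in a matching if it gets its first choice.

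Given a perfect matching, put $z_i=1$ if $a_{i-1}$ is happy, or equivalently if $b_i$ is happy, and $z_i=0$ otherwise. This is a bijection onto the vectors $z\in\{0,1\}^k$ with no two consecutive ones. The rungs satisfy
\[
x_{a_ib_i}=1-z_i-z_{i+1}.
\]
Every other coordinate has the form $z_i$ or $1-z_i$, and each $z_i$ is a coordinate. Every perfect matching is stable: a cycle edge is ranked last at one end, and an unused rung has a happy end.

The vertices of the two \emph{end paths}, from $b_0$ to $a_0$ and from $a_k$ to $b_k$, are the \emph{terminals}. Happiness alternates along each end path. The vertices $b_0,a_0,a_k,b_k$ have happiness indicators $1-z_1$, $z_1$, $1-z_k$, $z_k$, respectively.

A \emph{ladder system} consists of disjoint ladders and of further edges between terminals, called \emph{links}. At each of its ends, a link is ranked between the two cycle edges.

\begin{lemma}\label{lem:links}
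In a ladder system, the stable matchings that use no link are the unions of perfect matchings of the ladders in which every link has a happy end. A link is not stable if one of these matchings makes both of its ends happy.
\end{lemma}
\begin{proof}
A stable matching without links is stable in each ladder, so it is perfect by Lemma~\ref{lem:basic}(a). A link blocks such a matching exactly when neither of its ends is happy. The last statement follows from Lemma~\ref{lem:basic}(b).
\end{proof}

The stable matchings that use no link and give each link exactly one happy end are thus the vertices of a face. We call it the \emph{tight face}.

\begin{lemma}\label{lem:bad}
Suppose that $G$ contains a ladder system with a $4$-ladder whose vector $z$ takes, at the vertices of the tight face, exactly the four admissible values with $z_1=z_4$. Then $G$ is not box-stable.
\end{lemma}
\begin{proof}
Let $G'$ be the ladder system. Its stable matchings are perfect, since one of them is. Let $N_0$ be a maximal matching of $G-V(G')$. Extend the preferences to $G$ so that each vertex of $G'$ ranks the edges of $G'$ above its other edges, and each vertex covered by $N_0$ ranks its edge of $N_0$ first. For $N\subseteq E(G')$, the set $N\cup N_0$ is then a stable matching of $G$ if and only if $N$ is a stable matching of $G'$. So the tight face is, up to constant coordinates, a face of $\PG$.

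The four values of $z$ are $0000$, $0100$, $0010$, and $1001$. The projection of the face onto $z_1$ and the three rungs has dimension three and satisfies
\[
x_{a_1b_1}-x_{a_2b_2}+x_{a_3b_3}+2z_1=1 .
\]
By Lemma~\ref{lem:hyperplane} and Theorem~\ref{thm:CGR}, $\PG$ is not box-TDI.
\end{proof}

The simplest example is a \emph{closed ladder}, that is, a $4$-ladder with the single link $b_0b_4$.

\subsection{The complexity of recognition}
A graph is \emph{one edge from bipartite} if deleting at most one edge makes it bipartite.

\begin{lemma}\label{lem:coNP}
For graphs that are one edge from bipartite, deciding whether $G$ is box-stable and deciding whether $\PG$ is box-TDI are both in co-NP.
\end{lemma}
\begin{proof}
Let $G-e$ be bipartite, with $e=uv$. The stable matchings that avoid $e$ are the stable matchings of $G-e$ in which $u$ or $v$ has an edge better than $e$. They form two faces of the polytope of $G-e$. The stable matchings that contain $e$ come from those of $G-u-v$ in which certain neighbors of $u$ and $v$ have sufficiently good edges. They form one face of the polytope of $G-u-v$. By Rothblum's description~\cite{Rothblum}, we can therefore optimize over $\PG$ in polynomial time.

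A negative certificate consists of the preferences, if they are not given, and an integer objective of polynomial size whose optimal face $F$ has a nonregular direction space. The optimization algorithm yields $\aff(F)$ in polynomial time~\cite{GLS}. Compute a basis matrix of $\lin(F)$ that contains an identity submatrix of full rank. The space is regular if and only if this matrix is TU, which can be tested in polynomial time~\cite{Schrijver}.
\end{proof}

\begin{theorem}\label{thm:graphs}
Deciding whether a graph that is one edge from bipartite is box-stable is co-NP-complete, even for maximum degree at most five.
\end{theorem}
\begin{proof}
Membership is Lemma~\ref{lem:coNP}. By the theorem of Fortune, Hopcroft, and Wyllie~\cite{FHW}, it is NP-complete to decide whether a loopless digraph $D$ has a directed cycle through two given arcs $\alpha$ and $\beta$. We may replace each vertex by a binary in-tree and a binary out-tree whose roots are joined by an arc. So we assume that each vertex meets at most three arcs, at most two of which enter it.

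\smallskip\noindent\emph{Construction.}
Start with the vertex set $V(D)$. For each arc $\gamma=(v,v')$, take a new graph $B_\gamma$ with two distinguished vertices, its \emph{entry} and its \emph{exit}. Identify the exit with $v'$, and join $v$ to the entry by the \emph{entry edge} of $\gamma$. The graphs are as follows.
\begin{itemize}[nosep]
\item For $\gamma\notin\{\alpha,\beta\}$, $B_\gamma$ is a $6$-cycle with opposite entry and exit.
\item $B_\alpha$ is a $4$-cycle with opposite entry and exit.
\item $B_\beta$ is a $4$-ladder with entry $a_0$ and exit $b_4$, in which $b_4b_3$ is replaced by a path of length three and no other edge is subdivided.
\end{itemize}
The resulting graph $G$ has maximum degree at most five. In each $B_\gamma$, the two neighbors of the exit have degree two in $G$.

The \emph{gadget} of $\gamma$ is $B_\gamma$ together with its entry edge. It is bipartite, and its paths from $v$ to $v'$ are odd if $\gamma=\alpha$ and even otherwise. So deleting the entry edge of $\alpha$ makes $G$ bipartite. A cycle of $G$ either lies in one $B_\gamma$, or it \emph{follows} a cycle $K$ of $D$, not necessarily directed, by crossing the gadgets of the arcs of $K$. It is odd exactly when it follows a cycle that contains $\alpha$.

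\smallskip\noindent\emph{A directed cycle through $\alpha$ and $\beta$ gives an obstruction.}
Along such a cycle, the graphs $B_\gamma$ are disjoint. An even cycle is a $1$-ladder, so they form a ladder system whose links are the entry edges. Consider its tight face. The exit of $B_\beta$ has happiness indicator $z_4$. From one exit to the next, the indicator is preserved across a $6$-cycle and complemented across the $4$-cycle. The exit that precedes $B_\beta$ therefore has indicator $1-z_4$, and the last link imposes $z_1=z_4$. There is no other restriction on $z$. By Lemma~\ref{lem:bad}, $G$ is not box-stable.

\smallskip\noindent\emph{An obstruction gives a directed cycle through $\alpha$.}
Suppose that $G$ is not box-stable. By Lemma~\ref{lem:core}(c), some preferences have a nonbipartite core $H$. Let $\Phi$ be the $2$-factor of extreme edges. At most one of its cycles is odd, since every odd cycle uses the entry edge of $\alpha$. As $H$ has a perfect matching, it follows that all cycles of $\Phi$ are even. An edge of $H$ with an end of degree two in $G$ belongs to $\Phi$. In particular,
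\begin{equation}\label{eq:exit}
\text{every edge of $H$ that lies in some $B_\gamma$ and meets its exit belongs to $\Phi$.}
\end{equation}

Let $Z$ be any cycle of $H$ that follows a cycle $K$ of $D$. We claim:
\begin{quote}
$(*)$ If some entry edge on $Z$ is not in $\Phi$, then $K$ is a directed cycle, and for each $\gamma\in K$ the cycle of $\Phi$ through the head of $\gamma$ lies in $B_\gamma$.
\end{quote}
Let $\gamma=(v,v')\in K$ have its entry edge outside $\Phi$. The cycle $Z$ reaches $v'$ by an edge of $B_\gamma$, which is in $\Phi$ by~\eqref{eq:exit}. The cycle of $\Phi$ through this edge avoids the entry edge, so it lies in $B_\gamma$. The other edge of $Z$ at $v'$ is therefore not in $\Phi$. By~\eqref{eq:exit}, it is the entry edge of an arc leaving $v'$. Repeating the argument proves~$(*)$.

Now let $Z$ be an odd cycle of $H$. It follows a cycle $K$ that contains $\alpha$. If all its entry edges were in $\Phi$, then $\Phi$ would cross every gadget of $K$ and so contain an odd cycle. Hence $(*)$ applies, and $K$ is directed.

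\smallskip\noindent\emph{This directed cycle contains $\beta$.}
Suppose that $\beta\notin K$. By $(*)$, each $B_\gamma$ with $\gamma\in K$ is itself a cycle of $\Phi$. We first show that no stable edge $f$ leaves one of these cycles. Such an edge lies in $H$ but not in $\Phi$. By~\eqref{eq:exit}, it is the entry edge of an arc whose tail is on $K$. Some stable matching contains $f$ and another does not, so $f$ lies on an even cycle of $H$. By $(*)$, this cycle follows a directed cycle $K'$, which shares a vertex with $K$. Also by $(*)$, the arc of $K$ or $K'$ that enters a vertex is determined by the cycle of $\Phi$ through that vertex. Tracing both cycles backwards gives $K'=K$. This contradicts the parity of the cycle through $f$.

Thus every stable matching contains a perfect matching of each $B_\gamma$ with $\gamma\in K$. Along $B_\gamma$, the vertices alternately get their best and worst stable edges. The entry edges of $K$ lie in $H$ and are not stable, so their two ends never both get their worst stable edges.

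Take a stable matching in which the exit of $B_\alpha$ gets its worst stable edge. The next entry along $K$ gets its best, and the next exit, at distance three from it, gets its worst. Continuing around $K$, we find that the entry of $B_\alpha$ gets its best. This is impossible, because the entry and exit of $B_\alpha$ are at distance two. Hence $\beta\in K$.

We conclude that $G$ is box-stable if and only if $D$ has no directed cycle through $\alpha$ and $\beta$.
\end{proof}

\subsection{The dense 6-connected case}
The reduction relies on vertices of degree two. For dense and well-connected graphs, Theorem~\ref{thm:BL} has a converse. We use the following results.
\begin{enumerate}[label=(\roman*),nosep]
\item A graph of average degree at least $4k$ has a $k$-connected subgraph (Mader~\cite{Mader}).
\item In a $10k$-connected graph, any $k$ disjoint pairs of vertices can be joined by disjoint paths (Thomas and Wollan~\cite{TW}).
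\item For any vertex set $S$, either there are two disjoint odd paths with ends in $S$, or some set of at most two vertices meets all such paths (Geelen et al.~\cite{GGRSV}).
\end{enumerate}

\begin{theorem}\label{thm:dense}
A $6$-connected graph of average degree at least $800$ is box-stable if and only if it is bipartite.
\end{theorem}
\begin{proof}
By Theorem~\ref{thm:BL} and Lemma~\ref{lem:bad}, it suffices to find a closed ladder in such a graph $G$ when it is not bipartite. We need edges $a_1b_1$, $a_2b_2$, $a_3b_3$, $b_0b_4$, and an even cycle through $b_0,a_1,a_2,a_3,b_4,b_3,b_2,b_1$ in this order. In the $2$-coloring of that cycle, $a_2,b_1,b_3$ must be black and the other five vertices white.

Some spanning bipartite subgraph contains at least half of the edges of $G$. By (i), $G$ has a $100$-connected bipartite subgraph $B$, which we color black and white. We will use (ii) in the following form. Suppose that $k\ge3$ disjoint paths, possibly single vertices, meet a $10k$-connected subgraph exactly in their ends. Then paths of that subgraph join them into a cycle, in any prescribed order. To see this, first extend each single vertex by an edge to an unused neighbor.

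Call a path of $G$ with distinct ends in $B$ \emph{breaking} if its parity differs from that of the paths of $B$ between its ends. Attach a pendant vertex to each white vertex of $B$, and apply (iii) to the set of black and pendant vertices. We obtain either two disjoint breaking paths, or a set $X_0$ of at most two vertices of $G$ that meets all breaking paths.

Suppose that $R$ and $R'$ are disjoint breaking paths. Passing to subpaths, we may assume that they have no inner vertex in $B$. Choose four disjoint edges $a_1b_1,a_2b_2,a_3b_3,b_0b_4$ of $B$ that avoid $R$ and $R'$, with the required colors except that $b_0$ is black. Join $R,b_0,R',a_1,a_2,a_3,b_4,b_3,b_2,b_1$ into a cycle through $B$. The two breaking paths switch the color of $b_0$, so we have a closed ladder.

In the other case, $G-X_0$ is bipartite. Indeed, an odd cycle together with two disjoint paths from it to $B-X_0$, possibly trivial, would contain a breaking path. Let $X\subseteq X_0$ be minimal such that $G-X$ is bipartite, and let $x\in X$. The graph $G-X$ is $4$-connected, and we color it consistently with $B-X$. The vertex $x$ has at least five neighbors in $G-X$, and by minimality they include both colors. We may assume that $x$ has black neighbors $p,p'$ and a white neighbor $y$.

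Add to $G-X$ a twin $y'$ of $y$, and take four disjoint paths from $\{p,p',y,y'\}$ to $B-X$ by Menger's theorem. They yield disjoint paths $Q\supseteq pxp'$ and $Q'\ni y$ of $G$ that meet $B-X$ exactly in their ends. Color $x$ white, and put $b_0=x$ and $b_4=y$. Choose three disjoint rungs in $B-X$ that avoid $Q$ and $Q'$ and have the required colors. Joining $Q,a_1,a_2,a_3,Q',b_3,b_2,b_1$ through the $98$-connected graph $B-X$ gives a closed ladder.
\end{proof}

\section{Box-TDIness for given preferences}

\subsection{A connectivity problem}
Satisfiability remains NP-complete when each variable occurs once negatively and twice positively. This follows from Tovey's construction~\cite{Tovey}: replace the occurrences of each variable by new variables tied by a cycle of implications, and negate variables where needed.

Take such a formula with $n\ge1$ variables and $m\ge1$ clauses. Let $o_i$ be the negative occurrence of variable $i$, and $o'_i,o''_i$ its positive occurrences. Define an acyclic digraph $D$ whose vertex set $W$ consists of the occurrences, \emph{low} vertices $\ell_0,\dots,\ell_{2n}$, and \emph{high} vertices $h_0,\dots,h_m$. It has arcs
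\begin{itemize}[nosep]
\item from every low vertex to every high vertex;
\item from $\ell_{2i-2},\ell_{2i-1},\ell_{2i}$ to $o_i$, from $\ell_{2i-2},\ell_{2i-1}$ to $o'_i$, and from $\ell_{2i-1},\ell_{2i}$ to $o''_i$;
\item from every occurrence in clause $j$ to $h_{j-1}$ and $h_j$.
\end{itemize}
Put $s=\ell_0$, $p=\ell_{2n}$, $t=h_0$, and $q=h_m$. In the next lemma, paths ignore directions.

\begin{lemma}\label{lem:sat}
The formula is satisfiable if and only if there is a set $I\subseteq W$ with no entering arc such that $I$ contains a path from $s$ to $p$ and $W\setminus I$ contains a path from $t$ to $q$.
\end{lemma}
\begin{proof}
Given a satisfying assignment, let $I$ consist of the low vertices and the false occurrences. No arc enters $I$. For each $i$, the false occurrences of variable $i$ connect $\ell_{2i-2}$ to $\ell_{2i}$ within $I$. For each $j$, a true occurrence in clause $j$ connects $h_{j-1}$ to $h_j$ outside $I$.

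Conversely, let $I$ be as stated. If $I$ contained a high vertex, it would contain all low vertices. But a path from $t$ to $q$ that avoids the low vertices visits every high vertex. So $I$ contains no high vertex.

The path from $s$ to $p$ therefore contains, for each $i$, either $o_i$ or both $o'_i$ and $o''_i$. As no arc enters $I$, all low vertices are in $I$. The path from $t$ to $q$ then contains an occurrence from every clause. Set variable $i$ to true exactly when $o_i\in I$. Every occurrence outside $I$ becomes true, so the formula is satisfied.
\end{proof}

\subsection{The complexity of recognition}

\begin{theorem}\label{thm:instances}
Given a preference system on a graph that is one edge from bipartite, deciding whether $\PG$ is box-TDI is co-NP-complete, even for maximum degree at most three.
\end{theorem}
\begin{proof}
Membership is Lemma~\ref{lem:coNP}. For hardness, we build a ladder system from the digraph $D$ above.

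\smallskip\noindent\emph{Construction.}
Take a $1$-ladder with variable $u_i$ for each $i\in W\setminus\{p,q\}$, a $2$-ladder with variables $(u_p,1-u_q)$, and a $3$-ladder with variables $(z_1,z_2,z_3)$. The $2$-ladder imposes $u_p\le u_q$. For every arc $(i,j)\ne(p,q)$, link a terminal with happiness indicator $1-u_i$ to one with indicator $u_j$, which imposes $u_i\le u_j$. Add two more links, between indicators $1-u_s$ and $z_1$, and between indicators $u_t$ and $z_3$. Make the end paths long enough for the links to be disjoint. The resulting graph $G$ has maximum degree three.

The $1$-ladders and the $2$-ladder can be properly colored so that terminals with an indicator $u_i$ are white and those with an indicator $1-u_i$ are black. Each link that comes from an arc then joins the two colors. The $3$-ladder is attached by two links, and deleting either one makes $G$ bipartite.

For each link, some stable matching with $z=(1,0,1)$ makes both of its ends happy. For the arc $(i,j)$, let $u$ indicate the vertices reachable from $j$. For the last two links, take $u=\mathbf 0$ and $u=\mathbf 1$. By Lemma~\ref{lem:links}, no link is stable. So $\PG$ is affinely isomorphic to the convex hull $Q$ of the feasible vectors $(u,z)$. Up to signs, additive constants, and repetitions, its nonconstant coordinates are
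\begin{equation}\label{eq:forms}
u_i\ (i\in W),\qquad u_q-u_p,\qquad z_1,\ z_2,\ z_3,\qquad z_1+z_2,\qquad z_2+z_3 .
\end{equation}

\smallskip\noindent\emph{The faces.}
Let $Q_D=\{u\in[0,1]^W:u_i\le u_j\text{ for all arcs }(i,j)\}$ be the order polytope of $D$, which is integral. The feasible vectors are exactly the integer solutions of
\begin{equation}\label{eq:hull}
u\in Q_D,\qquad 0\le z_2\le u_t-u_s,\qquad u_s\le z_1\le1-z_2,\qquad 1-u_t\le z_3\le1-z_2 .
\end{equation}
Each of $z_2,z_1,z_3$ is confined between two affine functions of the earlier variables. On the polytope of those variables, the lower bound never exceeds the upper bound. Hence the faces of~\eqref{eq:hull} arise by choosing a face $Q'$ of $Q_D$, and then setting each of $z_2,z_1,z_3$ in turn to its lower bound, setting it to its upper bound, or leaving it free. We use the last option only when the two bounds are not identical on the face chosen so far. In particular, all vertices are integer, and \eqref{eq:hull} describes $Q$.

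We describe $\lin(Q')$ by free blocks, as in~\cite{BL}. Let $u^*$ be in the relative interior of $Q'$. The \emph{blocks} are the components of the graph on $W$ formed by the arcs $(i,j)$ with $u^*_i=u^*_j$. A block is \emph{free} if $0<u^*<1$ on it. Then $\lin(Q')$ consists of the vectors that are constant on each free block and zero elsewhere.

The direction space of a face of $Q$ thus has one parameter for each free block and one for each free $z_i$. On this space, the variables $z_i$ that are not free satisfy
\[
z_2=0\ \text{ or }\ z_2=u_t-u_s,\qquad z_1=u_s\ \text{ or }\ z_1=-z_2,\qquad z_3=-u_t\ \text{ or }\ z_3=-z_2 .
\]

\smallskip\noindent\emph{An unsatisfiable formula gives a box-TDI polytope.}
By Theorem~\ref{thm:CGR}, it suffices to show that, for each face, the forms~\eqref{eq:forms} have a TU matrix in suitable parameters.

If $z_2=0$, then only $u_q-u_p$ can involve two parameters, and the matrix is TU.

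Suppose that $z_2=u_t-u_s$. For each free $z_i$ with $i\in\{1,3\}$, use the parameter $\zeta_i=z_i+u_t$. Then $z_i=\zeta_i-u_t$ and $z_i+z_2=\zeta_i-u_s$. If $z_1=u_s$, then $z_1+z_2=u_t$. If $z_3=-u_t$, then $z_2+z_3=-u_s$. If $z_i=-z_2$, then $z_i=u_s-u_t$ and $z_i+z_2=0$. So the matrix has entries $0,\pm1$, with at most one $+1$ and one $-1$ in each row, and it is TU.

Finally, suppose that $z_2$ is free. Then $u^*_s<u^*_t$, so $s$ and $t$ lie in different blocks. Each form involves at most two parameters, with coefficients $\pm1$. Only $u_q-u_p$, $z_1+z_2$, and $z_2+z_3$ can involve two. View those that do as edges on the set of parameters. If these edges form a forest, we can negate parameters so that each edge has opposite signs, and the matrix is TU.

Otherwise, the edges form a triangle on $z_2$, the block of $s$, and the block of $t$. These two blocks are then the blocks of $p$ and $q$. Since $u^*_p\le u^*_q$, the block of $s$ contains $p$ and the block of $t$ contains $q$. The set $I=\{i:u^*_i\le u^*_s\}$ satisfies the conditions of Lemma~\ref{lem:sat}, a contradiction.

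\smallskip\noindent\emph{A satisfiable formula gives a polytope that is not box-TDI.}
Take $I$ from Lemma~\ref{lem:sat}. Let $u^*$ be $1/3$ on $I$ and $2/3$ elsewhere, and let $Q'$ be the smallest face of $Q_D$ that contains $u^*$. One free block contains $s$ and $p$, and another contains $t$ and $q$. Leave $z_2$ free, and set $z_1$ and $z_3$ to their lower bounds. On the direction space of this face, the four forms $z_1+z_2$, $z_2+z_3$, $u_q-u_p$, and $u_t$ have rank three and satisfy
\[
(z_1+z_2)-(z_2+z_3)+(u_q-u_p)-2u_t=0 .
\]
By Lemma~\ref{lem:hyperplane} and Theorem~\ref{thm:CGR}, $\PG$ is not box-TDI.
\end{proof}

\section{Concluding remarks}
Box-TDIness of a stable matching polytope lies between two bipartiteness conditions. It follows from a bipartite core, and it forces the stable edges to form a bipartite graph. Theorems~\ref{thm:graphs} and~\ref{thm:instances} show that its exact boundary is hard to recognize, both for graphs and for preference systems. For arbitrary graphs these theorems give co-NP-hardness. We have proved membership in co-NP only for graphs one edge from bipartite.

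We do not know the complexity of recognizing box-stable graphs that are planar or have maximum degree three, nor whether the density assumption in Theorem~\ref{thm:dense} can be dropped. It would also be interesting to know whether a stable matching of minimum weight can be found in polynomial time whenever the polytope is box-TDI.

\end{document}
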